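# On the Completeness of Recursive Coefficient Updates for Bounded Integer Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A coefficient update scheme derives a valid inequality from one base inequality and then uses the result as the next base. Damcı-Kurt, Dey and Küçükyavuz observed that two such schemes produce many facets of the transportation problem with market choice (TPMC). We ask whether a recursion that remembers only its last inequality can produce all facets. We show that their cover scheme cannot, and that Chvátal–Gomory rounding can, for every bounded integer program. Given a polytope $Q$ and a rational base inequality, every rational inequality valid for their common integer points ends a finite chain in which each member is a Chvátal–Gomory cut for $Q$ and the preceding member alone.

We also bound the length of the shortest chain from both sides by the least depth $D$ of a branching proof with general disjunctions. For a 0-1 program in $n$ variables whose rows remain available, and a target of polynomial bit length, the length lies between $2^{D-1}$ and $n^{O(D+1)}$. For mixed-integer cover sets and knapsack sets with variable upper bounds that have integer data, every facet is reached from the base inequality by a number of updates quasi-polynomial in the dimension and the largest datum. Here the updates use the integrality of the continuous variables at the vertices of the convex hull.

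## 1 Introduction

In TPMC, suppliers $i\in V_1$ with capacities $s_i\in\mathbb N$ ship to markets $j\in V_2$ with demands $d_j\in\mathbb N$ along the edges $E$ of a bipartite graph. A market is either served in full or rejected ($z_j=1$). The feasible set $X$ is given by

$$\sum_{i:(i,j)\in E}x_{ij}=d_j(1-z_j)\ \ (j\in V_2),\qquad \sum_{j:(i,j)\in E}x_{ij}\le s_i\ \ (i\in V_1),\qquad x\ge0,\quad z\in\{0,1\}^{V_2}.\tag{1}$$

Damcı-Kurt, Dey and Küçükyavuz [7] study $X$ through two substructures, the mixed-integer cover set and the knapsack set with variable upper bounds:

$$S_1=\Big\{(t,z)\in\mathbb R_+\times\{0,1\}^J:\ t+\sum_{j\in J}\beta_jz_j\ge\beta_0\Big\},\tag{2}$$

$$S_2=\Big\{(t,z)\in\mathbb R_+^J\times\{0,1\}^J:\ \sum_{j\in J}(t_j+\alpha_jz_j)\le\alpha_0,\ \ t_j\le d_j(1-z_j)\ \ (j\in J)\Big\}.\tag{3}$$

For each set they give a rule that turns the *base inequality*, the row that sums over $J$, into another inequality of the same form. The rule can be applied again to its own output, and they report that many facets of $\operatorname{conv}(X)$ arise in this way. Such a recursion keeps no pool of cuts and forgets even its starting row. We study how much it can achieve.

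Call an affine function *integral* if all its coefficients, including the constant, are integers. We identify a function $g$ with the inequality $g\ge0$, so every rational inequality has an integral representative. Let $Q\subseteq\mathbb R^n$ be a polytope that describes the constraints which are always available, such as variable bounds.

**Definition.** For integral $g$ and $h$, we call $h$ an *update* of $g$ over $Q$, and write $g\vdash h$, if
$$Q\cap\{g\ge0,\ h\le-1\}=\emptyset.$$
A *chain* of length $N\ge1$ from $g$ to $f$ is a sequence $g=h_0\vdash h_1\vdash\dots\vdash h_N=f$.

An update is thus a Chvátal–Gomory cut for $Q\cap\{g\ge0\}$. If $Q\ne\emptyset$, linear programming duality shows that the updates of $a\cdot y\ge b$ are the inequalities

$$\pi\cdot y\ \ge\ \Big\lceil\lambda b+\min_{y'\in Q}(\pi-\lambda a)\cdot y'\Big\rceil,\qquad \lambda\ge0,\ \pi\in\mathbb Z^n,\tag{4}$$

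and those with a smaller integer right-hand side. When $Q$ consists of bounds, or of the variable upper bounds in (3), the minimum has a closed form.

Theorem 1 shows that this recursion is complete: every integral inequality valid for the integer points of $Q\cap\{g\ge0\}$ ends a chain that starts at $g$. Theorem 2 shows that the length of the shortest chain is governed by the depth of branching proofs. Theorem 3 gives quasi-polynomial chains for all facets of (2) and (3) with polynomially bounded integer data, and likewise for (1) with a fixed number of suppliers. These results count inequalities. The coefficients along a chain may be very large, and we do not claim an efficient separation algorithm.

Chvátal [4] and Schrijver [15] proved that rounding generates all valid inequalities of an integer program. Nemhauser and Wolsey [14] proved the analogue for mixed-integer rounding and mixed 0-1 programs. These recursions may use every earlier cut. The closest work on memory is by Galesi, Pudlák and Thapen [11]. They refute any unsatisfiable formula in conjunctive normal form with five inequalities in memory, by running through all assignments. A chain holds one derived inequality, applies to general integer variables, and is short whenever a shallow branching proof exists, subject to the size factors in Theorem 2.

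Branching proofs with general disjunctions were formalized by Beame et al. [2]. Dadush and Tiwari [6] convert those that enumerate parallel hyperplanes into cutting-plane proofs of linear length. Fleming et al. [9] convert those with small coefficients at quasi-polynomial cost. Neither conversion is restricted to one stored cut. Corollary 1 recovers the linear length of [6] under this restriction. Some loss is unavoidable in general, because chains are tree-like proofs, and these can be exponentially longer than unrestricted cutting-plane proofs [3].

Section 2 explains why two more conservative kinds of update fall short. Section 3 proves completeness and the bounds on length. Section 4 applies them to TPMC and its substructures.

## 2 Limits of Split-Based Updates

In this section $t$ is treated as a continuous variable. Let $p$ be an integral affine function of $z$ only. We call $f\ge0$ a *split cut* for a polyhedron $P$, with *disjunction* $p$, if it holds on both $P\cap\{p\ge0\}$ and $P\cap\{p\le-1\}$. Let $Q_0=\mathbb R_+\times[0,1]^J$.

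The cover scheme [7, Proposition 4] takes a minimal cover $C\subseteq J$ with excess $\beta=\sum_{j\in C}\beta_j-\beta_0>0$. It extends $C$ to $C^*$ by all items at least as large as its largest item. It then subtracts $\beta\big(\sum_{j\in C^*}z_j-|C|+1\big)$ from the left-hand side, and truncates the coefficients of $z$ at the new right-hand side.

**Proposition 1.** *Let $k\ge2$ be an integer, let $a=(1,\dots,1,k,k)\in\mathbb Z^{2k+2}$, and let $S_1$ have base inequality $t+2a\cdot z\ge4k-1$. Put $f=t+a\cdot z-2k$.*

1. *The inequality $f\ge0$ defines a facet of $\operatorname{conv}(S_1)$.*
2. *Let $g\ge0$ be valid for $S_1$, with $g$ not a positive multiple of $f$. If $f\ge0$ is a split cut for $Q_0\cap\{g\ge0\}$, then some variable has a coefficient of absolute value at least $k$ in the disjunction.*
3. *The cover scheme never produces $f\ge0$, even if variables may be complemented and any nonnegative combination of bounds and earlier inequalities may serve as a base.*

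General split cuts are complete for mixed 0-1 programs [14], but no fixed amount of memory suffices for them. For $u\in\{0,1\}^n$, let $\delta_u(z)=\sum_{j:u_j=0}z_j+\sum_{j:u_j=1}(1-z_j)$.

**Proposition 2.** *Let $P=\{(t,z)\in\mathbb R\times[0,1]^n:\ t+\delta_u(z)\ge0\text{ for all }u\in\{0,1\}^n\}$, so that $t\ge0$ is valid when $z$ is binary. Start with an empty pool. In each step, add a split cut for $P$ intersected with the pool, and then discard any cuts. If at most $n-2$ cuts remain after each step, then $t\ge0$ is never derived.*

Both proofs are in the Appendix. The update (4) avoids the first obstacle by allowing any $\pi$. It avoids the second by rounding all variables, which is legitimate whenever the convex hull has integral vertices.

**Example 1.** For $k=2$, the base inequality of Proposition 1 is $t+2(z_1+\dots+z_4)+4(z_5+z_6)\ge7$. One update with $\lambda=1/2$ gives the facet $t+z_1+\dots+z_4+2(z_5+z_6)\ge4$ that the cover scheme misses.

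## 3 A Complete Coefficient Update Scheme

Throughout, $Q$ is a possibly empty polytope. We write $\|g\|$ for the largest absolute value of a coefficient of $g$, including the constant. Let $N_Q(g,f)$ be the least length of a chain from $g$ to $f$ over $Q$, or $\infty$ if there is none. A chain from the constant $0$ to the constant $-1$ is a *refutation* of $Q$, and we put
$$\rho(Q)=N_Q(0,-1).$$

The following facts are immediate from the definition.

- If $g\vdash h$, then every integer point of $Q$ with $g\ge0$ has $h\ge0$.
- Chains can be concatenated, and their first function can be replaced by any integral positive multiple of it.
- We have $\rho(\emptyset)=1$, and $\rho(Q')\le\rho(Q)$ whenever $Q'\subseteq Q$.

Moreover, $g\vdash h$ is equivalent to $-h-1\vdash-g-1$. Chains can therefore be reversed:
$$N_Q(g,f)=N_Q(-f-1,\,-g-1).\tag{5}$$

### 3.1 Translating an Inequality

The classical way to lift a cut from a face $\{q=0\}$ is to add a large multiple of the available inequality $q\ge0$ [15]. In a chain, $q\ge0$ is lost after the first update. We instead carry a multiple of $q$ inside the current inequality, and keep it integral by slightly changing the multiplier of each update.

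**Proposition 3.** *For every integral $q$, we have $N_Q(q,q-1)\le\rho(Q\cap\{q=0\})$.*

*Proof.* We may assume that $Q\ne\emptyset$ and that $0=h_0,\dots,h_N=-1$ is a refutation of $Q\cap\{q=0\}$.

Fix $k\in\{1,\dots,N\}$. The image of $Q$ under $(h_{k-1},\,h_k+1,\,q)$ is compact and convex, and it misses the closed cone $\mathbb R_+\times\mathbb R_-\times\{0\}$. Strict separation gives $\alpha,\beta\ge0$ and $\mu\in\mathbb R$ with
$$-\alpha h_{k-1}+\beta(h_k+1)+\mu q>0\quad\text{on }Q.$$
Since $Q$ is compact, we may increase $\alpha$ and $\beta$ slightly so that both are positive. Dividing by $\beta$ yields $\lambda_k>0$ and $\mu_k\in\mathbb R$ with
$$h_k+1-\lambda_kh_{k-1}+\mu_kq>0\quad\text{on }Q.\tag{6}$$

For a large positive integer $M_0$, define
$$M_k=\lceil\lambda_kM_{k-1}+\mu_k\rceil,\qquad \lambda'_k=\frac{M_k-\mu_k}{M_{k-1}}\qquad(k=1,\dots,N).$$
As $M_0\to\infty$, every $M_k\to\infty$ and every $\lambda'_k\to\lambda_k$. Choose $M_0$ so large that all $M_k$ and $\lambda'_k$ are positive and (6) holds with $\lambda'_k$ in place of $\lambda_k$.

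The functions $H_k=h_k+M_kq$ are integral, and on $Q$ we have
$$H_k+1-\lambda'_kH_{k-1}=h_k+1-\lambda'_kh_{k-1}+\mu_kq>0.$$
Hence $H_{k-1}\vdash H_k$ over $Q$. We may replace $H_0=M_0q$ by $q$. We may also replace $H_N=M_Nq-1$ by $q-1$, because each is at most $-1$ exactly when $q\le0$. ∎

**Corollary 1.** *If $q$ is integral and $a\le q\le b$ on $Q$ for integers $a\le b$, then*
$$\rho(Q)\le\sum_{k=a}^b\rho(Q\cap\{q=k\}).\tag{7}$$
*In particular:*

1. *If $Q\subseteq[0,1]^n$ is proved to have no integer point by a variable-branching tree with $T$ leaves, then $\rho(Q)\le T$.*
2. *Consider a tree rooted at $Q$ in which each nonempty node chooses an integral $q$, and has as children its slices $\{q=k\}$ for all integers $k$ in the range of $q$ on that node. If the tree has $T$ nodes, then $\rho(Q)\le2T$.*
3. *If $Q$ has no integer point, then $\rho(Q)\le(2n)^{O(n)}$.*

*Proof.* Apply Proposition 3 to $q-a,\dots,q-b$ and concatenate. This gives a chain from $q-a$ to $q-b-1$. On $Q$ the first function is nonnegative and the last is at most $-1$. They may therefore be replaced by $0$ and $-1$, which proves (7).

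Parts 1 and 2 follow by induction on the tree. In Part 2, rounding the range of $q$ outward adds at most two empty slices at each node.

For Part 3 we use the flatness theorem [13]: a compact convex set in $\mathbb R^n$ without integer points has width $O(n^2)$ along some primitive integer vector. Apply (7) in this direction. A unimodular affine change of coordinates identifies each slice with a polytope in $\mathbb R^{n-1}$ without integer points, and such changes preserve chains. Induction on $n$ completes the proof. ∎

Parts 2 and 3 strengthen results of [6] and [5], respectively, to one stored cut. For instance, Tseitin formulas on graphs of bounded degree have quasi-polynomial trees of the kind in Part 2 [2, 6], so they are refuted by chains of quasi-polynomial length.

### 3.2 Rotating an Inequality

To pass from a base inequality to a different one, the hyperplane must also turn. It then sweeps two opposite wedges, and only one of them is known to be free of integer points. We turn it through the slopes of a Farey sequence.

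**Proposition 4.** *Let $u$ and $v$ be integral, with $|v|\le H$ on $Q$ for an integer $H\ge1$. Let $W=Q\cap\{u+v\ge0,\ u\le-1\}$. Then*
$$N_Q(u+v,u)\le6H^3\rho(W).$$

*Proof.* List the reduced fractions in $[0,1]$ with denominator at most $H$ in decreasing order. Associate with $a/b$ the function $bu+av$. The first function is $u+v$ and the last is $u$, and there are at most $H^2$ consecutive pairs.

A consecutive pair $a/b>a'/b'$ satisfies the standard Farey relations $ab'-a'b=1$ and $b+b'>H$. Put $\ell=bu+av$ and $\ell'=b'u+a'v$. Then
$$v=b'\ell-b\ell'.\tag{8}$$
Let $h_i=\ell'+2H\ell+i$ for $i=0,\dots,H$. We go from $\ell$ to $\ell'$ in three stages.

1. *From $\ell$ to $h_H$.* At a point of $Q$ with $\ell\ge0$, equation (8) gives $b\ell'\ge-H$. Thus $\ell'\ge-H$ and $h_H\ge0$. Hence $\ell\vdash h_H$.

2. *From $h_i$ to $h_{i-1}$, for $i=H,\dots,1$.* On $F=Q\cap\{h_i=0\}$, equation (8) becomes $v=(b'+2Hb)\ell+bi$. Therefore
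$$|\ell|\le\frac{H+bH}{b'+2Hb}<1\quad\text{on }F.$$
On $F\cap\{\ell=0\}$ we have $v=bi$ and $u=-ai$. Since $1\le a\le b$, this set lies in $W$. Applying (7) to $\ell$ with the values $-1,0,1$ gives $\rho(F)\le\rho(W)+2$. By Proposition 3, $N_Q(h_i,h_{i-1})\le\rho(W)+2$.

3. *From $\ell'+M\ell$ to $\ell'+(M-1)\ell$, for $M=2H,\dots,1$.* Suppose that the first function is nonnegative and the second is at most $-1$ at some point. Then $\ell\ge1$, and hence $\ell'\le-1$. By (8), $v\ge b+b'>H$, so the point is not in $Q$. Each of these moves is therefore one update.

Each pair takes at most $1+H(\rho(W)+2)+2H\le6H\rho(W)$ updates. ∎

From now on, let $Q\subseteq\prod_{i=1}^n[0,\Delta_i]$ for positive integers $\Delta_i$, and put
$$\omega=1+\sum_{i=1}^n\Delta_i.$$
Every affine function $\varphi$ satisfies $|\varphi|\le\omega\|\varphi\|$ on this box. The next proof introduces the target one bit at a time, an idea used by Eisenbrand and Schulz [8] to bound the Chvátal rank. A multiple of the base inequality is carried along until the last rotation.

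**Proposition 5.** *Let $g$ and $f$ be integral, with $|g|\le G$ on $Q$ for an integer $G\ge0$. Suppose that $f$ agrees on $Q$ with a real affine function $\varphi$, where $\|\varphi\|<2^L$ for an integer $L\ge1$. Let $R=Q\cap\{g\ge0,\ f\le-1\}$. Then*
$$N_Q(g,f)\le200\,L\,\omega^3(G+1)^4\rho(R).$$

*Proof.* Let $f_0=f$. For $k=1,\dots,L$, obtain $f_k$ by rounding up every coefficient of $\varphi/2^k$, and put $e_k=2f_k-f_{k-1}$. On $Q$, the function $e_k$ agrees with one whose coefficients lie in $[0,2]$. Since the variables are nonnegative,
$$f\le2^kf_k\ \ (0\le k\le L),\qquad 0\le e_k\le2\omega\ \ (1\le k\le L)\qquad\text{on }Q.\tag{9}$$
Put $q_k=f_k+2\omega g$ and $H=2\omega(G+1)$.

1. *From $g$ to $q_L$.* All coefficients of $f_L$ are $0$ or $1$, so $f_L\ge0$ on $Q$ and $g\vdash q_L$.

2. *From $q_k$ to $q_{k-1}$, for $k=L,\dots,1$.* Apply Proposition 4 with $u=q_{k-1}$ and $v=e_k+2\omega g$. Then $u+v=2q_k$ and $|v|\le H$ on $Q$. On the corresponding set $W$ we have $v\ge1$, so (9) gives $g>-1$. A point of $W$ with $g\ge0$ has $f_{k-1}\le-1$, and hence lies in $R$ by (9). Applying (7) to $g$ with the values $-1,\dots,G$ gives $\rho(W)\le(G+2)\rho(R)$.

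3. *From $q_0$ to $f$.* Apply Proposition 4 with $u=f$ and $v=2\omega g$. Here $W\subseteq R$.

The total length is at most $1+6(L+1)H^3(G+2)\rho(R)$. The claim follows from $L+1\le2L$ and $G+2\le2(G+1)$. ∎

### 3.3 Strength of the Scheme

**Theorem 1.** *Let $Q$ be any polytope, and let $g$ and $f$ be integral. There is a chain from $g$ to $f$ over $Q$ if and only if $f\ge0$ holds at every integer point of $Q\cap\{g\ge0\}$.*

*Proof.* **Necessity.** An integer point of $Q$ that satisfies one member of a chain satisfies the next.

**Sufficiency.** After an integer translation, $Q$ lies in a box as above. The polytope $R=Q\cap\{g\ge0,\ f\le-1\}$ has no integer point, so $\rho(R)$ is finite by Corollary 1. Now apply Proposition 5. ∎

Theorem 1 also covers bounded mixed-integer programs with rational data, once the continuous variables are scaled so that the vertices of the convex hull are integral.

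We turn to the length of chains. A *branching proof* for a polytope $R$ is a binary tree of polytopes with root $R$ and with empty leaves. Each inner node $R'$ has children $R'\cap\{p\ge0\}$ and $R'\cap\{p\le-1\}$, for some integral $p$.

The next result bounds the cost of one branching, whatever the coefficients of $p$. It uses the decomposition of Frank and Tardos [10], which Dadush and Tiwari [6] applied to branching proofs.

**Proposition 6.** *Let $p$ be integral, and let $\rho^*$ be the larger of $\rho(Q\cap\{p\ge0\})$ and $\rho(Q\cap\{p\le-1\})$. Then $\rho(Q)\le(4\omega)^6\rho^*$.*

*Proof.* Let $Q'\subseteq Q$ be a polytope on which $p$ agrees with a real affine function $\varphi$ having at most $\sigma$ nonzero coefficients. We prove by induction on $\sigma$ that
$$\rho(Q')\le800(\sigma+1)\omega^5\rho^*.$$
Taking $Q'=Q$ and $\sigma=n+1$ then proves the proposition, since $n+2\le2\omega$.

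Put $\Lambda=(2\omega)^{n+1}\le2^{\omega^2}$. We use Proposition 5 with $g=0$, $G=0$ and $L=2\omega^2$. It gives
$$N_{Q'}(0,f)\le400\,\omega^5\rho(Q'\cap\{f\le-1\})\tag{10}$$
whenever the integral function $f$ agrees on $Q'$ with a function of norm at most $2\Lambda+1$. There are two cases.

1. *Suppose that $\|\varphi\|<2\Lambda$.* This includes the case $\sigma=0$. Apply (10) to $p$ and to $-p-1$, and reverse the second chain by (5). We obtain chains from $0$ to $p$ and from $p$ to $-1$. Their total length is at most $800\omega^5\rho^*$.

2. *Suppose that $\|\varphi\|\ge2\Lambda$.* By Dirichlet's theorem on simultaneous approximation, there are an integer $1\le k\le\Lambda$ and an integral $q$ with
$$\Big\|\frac{k\varphi}{\|\varphi\|}-q\Big\|<\frac1{2\omega}.$$
In particular $\|q\|\le\Lambda$. Put $\theta=\|\varphi\|/k\ge2$ and $\varphi'=\varphi-\theta q$. Every integer coefficient of $k\varphi/\|\varphi\|$ is matched exactly by $q$. This includes its zero coefficients and one of largest absolute value, so $\varphi'$ has at most $\sigma-1$ nonzero coefficients.

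   On $Q'$ we have $p=\theta q+\varphi'$ and $|\varphi'|\le\theta/2$. Thus $q\le-1$ implies $p\le-1$, and $q\ge1$ implies $p\ge0$. Apply (10) to $q$ and to $-q$, and reverse the second chain. We obtain chains from $0$ to $q$ and from $q-1$ to $-1$, of total length at most $800\omega^5\rho^*$.

   On $Q'\cap\{q=0\}$ we have $p=\varphi'$. By induction and Proposition 3, there is a chain from $q$ to $q-1$ of length at most $800\sigma\omega^5\rho^*$. Concatenating the three chains completes the proof. ∎

**Theorem 2.** *Let $Q\subseteq\prod_i[0,\Delta_i]$ be a polytope, and let $g$ and $f$ be integral. Suppose that $|g|\le G$ on $Q$ and $\|f\|<2^L$, for integers $G\ge0$ and $L\ge1$. Suppose that $R=Q\cap\{g\ge0,\ f\le-1\}$ has no integer point, and let $D$ be the least depth of a branching proof for $R$. Then*
$$2^{D-1}\ <\ N_Q(g,f)\ \le\ L\,(G+1)^4\,(4\omega)^{6D+4}.$$

*Proof.* **Upper bound.** Proposition 6 and induction on the depth give $\rho(R)\le(4\omega)^{6D}$. Apply Proposition 5, noting that $200\omega^3\le(4\omega)^4$.

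**Lower bound.** Let $h_0,\dots,h_N$ be a chain from $g$ to $f$. We build a branching proof by binary search, as in [2]. Each node carries indices $a<b$ such that $h_a\ge0$ and $h_b\le-1$ on its polytope. The root carries $(0,N)$.

If $b=a+1$, the node is empty because $h_a\vdash h_b$. Otherwise branch on $h_c$, where $c=\lfloor(a+b)/2\rfloor$. The child with $h_c\ge0$ carries $(c,b)$, and the other child carries $(a,c)$. Hence $D\le\lceil\log_2N\rceil$. ∎

When all rows of a formulation are placed in $Q$, we take $g=0$ and $G=0$. For 0-1 programs and targets of polynomial bit length, chains of quasi-polynomial length then exist exactly when branching proofs of polylogarithmic depth exist. We do not claim that the base $(4\omega)^6$ is best possible.

As a consequence, a small pool of cuts can be compressed into one cut.

**Corollary 2.** *Let $Q$, $f$ and $L$ be as in Theorem 2. Let $C_0=\emptyset,C_1,\dots,C_S$ be sets of at most $\kappa$ integral inequalities each, with $f\in C_S$. Suppose that every member of $C_\tau$ is a Chvátal–Gomory cut for $Q$ intersected with the inequalities of $C_{\tau-1}$. Then*
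$$N_Q(0,f)\le L\,(4\omega)^{6\kappa\lceil\log_2S\rceil+4}.$$

*Proof.* Repeat the binary search. At a node with indices $(a,b)$, all members of $C_a$ are nonnegative and one member of $C_b$ is at most $-1$. Branching successively on the members of $C_c$ halves the interval with at most $\kappa$ branchings. Thus $D\le\kappa\lceil\log_2S\rceil$, and Theorem 2 applies. ∎

The factor $(G+1)^4$ in Theorem 2 pays for forgetting the base row. The next example shows that it cannot be replaced by a polynomial in $\log G$. A related lower bound on simulating coefficient truncation by rounding appears in [12].

**Example 2.** Let $Q$ be the unit cube in the variables $z_0,z_1,\dots,z_m,z'_1,\dots,z'_m$. Put $b=2^m-1$ and
$$f=\sum_{i=1}^m2^{i-1}(z_i+z'_i)+bz_0-b,\qquad g=f+bz_0.$$
We may take $G=3b$, and branching on $z_0$ shows that $D\le1$. The inequalities $g$ and $f$ have the same binary solutions, so every member $h$ of a chain between them has these solutions too.

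Write $h(k,k',z_0)$ for the value of $h$ when $(z_i)_{i\ge1}$ and $(z'_i)_{i\ge1}$ encode the integers $k$ and $k'$. For $1\le k\le b$,
$$h(k,b-k,0)\ge0>h(k-1,b-k,0).$$
Since $h$ is affine and integral, $h(k,0,0)\ge h(k-1,0,0)+1$. Together with $h(b-1,0,0)\le-1$, this gives $h(0,0,0)\le-b$. Also $h(0,0,1)\ge0$.

Thus $z_0\mapsto h(0,0,z_0)$ has slope at least $b$ and a zero in $(0,1]$. The next member of the chain exceeds $-1$ at this zero, so one update moves the zero to the right by less than $1/b$. The zero must move from $1/2$ to $1$. Hence $N_Q(g,f)>b/2$. If $g\ge0$ is instead included in $Q$, Theorem 2 gives a chain of length polynomial in $m$.

## 4 Application to TPMC and Its Substructures

Assume that the data of (1)–(3) are nonnegative integers. For fixed binary $z$, the continuous variables then satisfy a totally unimodular system with integer right-hand side. Each of the three convex hulls is therefore the convex hull of its integer points.

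Each of the three sets consists of small blocks joined by a few rows. We bound $\rho$ for such systems by repeatedly halving the set of blocks.

**Proposition 7.** *Let $Q_1\times\dots\times Q_r$ be a product of polytopes in the box $\prod_i[0,\Delta_i]$, with at most $\nu$ variables in each block. Let*
$$R=\{y\in Q_1\times\dots\times Q_r:\ Ay\ge b,\ c\cdot y\le\gamma\},$$
*where $A,b,c,\gamma$ are integral and $A$ has $m$ rows. For a set $I$ of blocks, let $A_Iy$ and $c_Iy$ be the parts of $Ay$ and $c\cdot y$ that involve those blocks. Suppose that all entries of every $A_Iy$ lie in $[-U,U]$ on the product, for an integer $U$. If $R$ has no integer point, then*
$$\rho(R)\le\omega^\nu\big((2U+1)^m(4\omega)^6\big)^{\lceil\log_2r\rceil}.$$

*Proof.* Call a polytope $R'$ in the product *$I$-infeasible* if there are integral $b'$ and $\gamma'$ such that the system
$$A_Iy\ge b',\qquad c_Iy\le\gamma'$$
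holds on $R'$ but has no integer solution in $\prod_{j\in I}Q_j$. The polytope $R$ is $\{1,\dots,r\}$-infeasible. We prove the bound for every $I$-infeasible polytope, with $|I|$ in place of $r$, by induction on $|I|$.

If $|I|=1$, apply (7) to each variable of the block. This gives at most $\omega^\nu$ slices, all of them empty.

Otherwise, split $I$ into parts $I_1$ and $I_2$ of size at most $\lceil|I|/2\rceil$. Apply (7) to the $m$ entries of $A_{I_1}y$. This gives at most $(2U+1)^m$ slices of the form $R'\cap\{A_{I_1}y=b''\}$. Fix one of them.

1. Suppose that no integer point of $\prod_{j\in I_1}Q_j$ satisfies $A_{I_1}y\ge b''$. Then the slice is $I_1$-infeasible, with any sufficiently large bound on $c_{I_1}y$.

2. Otherwise, let $\gamma''$ be the minimum of $c_{I_1}y$ over these integer points. The part of the slice with $c_{I_1}y\le\gamma''-1$ is $I_1$-infeasible. The part with $c_{I_1}y\ge\gamma''$ satisfies
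$$A_{I_2}y\ge b'-b'',\qquad c_{I_2}y\le\gamma'-\gamma''.$$
An integer solution of this system in $\prod_{j\in I_2}Q_j$, joined to the minimizer for $I_1$, would solve the system for $I$. Hence this part is $I_2$-infeasible. Apply Proposition 6 with $p=c_{I_1}y-\gamma''$.

In both cases, the value of $\rho$ for the slice is at most $(4\omega)^6$ times the inductive bound. Summing over the slices completes the proof. ∎

**Theorem 3.** *Suppose that the data are nonnegative integers not exceeding an integer $B\ge2$. Let $r=|J|\ge2$ in (2) and (3), and let $r=|V_2|\ge2$ and $m=|V_1|\ge1$ in (1).*

1. *Every facet of $\operatorname{conv}(S_1)$ is defined by the last member of a chain of length $(rB)^{O(\log r)}$ that starts at the base inequality. Each update uses only the preceding inequality and the bounds $0\le t\le B$ and $0\le z\le1$.*
2. *Every facet of $\operatorname{conv}(S_2)$ is defined by the last member of a chain of length $(rB)^{O(\log r)}$ that starts at the base inequality. Each update uses only the preceding inequality and the constraints $0\le t_j\le d_j(1-z_j)$ and $0\le z\le1$.*
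3. *Every facet of $\operatorname{conv}(X)$ is defined by the last member of a chain of length $(mrB)^{O(m\log r)}$ that starts at $0$. Each update uses only the preceding inequality and the linear relaxation of (1).*

The bound $t\le B$ in Part 1 removes no vertex of $\operatorname{conv}(S_1)$. The intermediate inequalities in that part are valid for the points of $S_1$ that satisfy this bound.

*Proof.* Let $n$ be the number of variables. In each case the vertices are integral with entries in $[0,B]$, and the only possible extreme ray is the direction of $t$ in Part 1. By Cramer's rule, every facet is defined by an integral $f$ of bit length $L=O(n\log(nB))$.

Let $Q$ and $g$ be as specified in the relevant part. The polytope $R=Q\cap\{g\ge0,\ f\le-1\}$ has no integer point. It has the form required by Proposition 7, with $U=(2r+1)B$ and the following blocks.

1. For $S_1$, the blocks are the $r+1$ individual variables, and the base row joins them.
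2. For $S_2$, the blocks are the $r$ pairs $(t_j,z_j)$, and the base row joins them.
3. For $X$, block $j$ consists of $z_j$ and the shipments to market $j$, subject to its demand equation and bounds. It has at most $m+1$ variables, and the $m$ supply rows join the blocks.

In the first two cases, $\omega$ and $G$ are $O(rB)$. In the third, $\omega=O(mrB)$ and $G=0$. Propositions 7 and 5 give the stated lengths. ∎

## A Proofs of Section 2

*Proof of Proposition 1.*

1. The inequality is clear when $a\cdot z\ge2k$. Otherwise $a\cdot z\le2k-1$, and then $t\ge4k-1-2a\cdot z\ge2k-a\cdot z$.

   Let $Z$ be the set of binary $z$ with $a\cdot z=2k$. It contains all points with $k$ ones among the first $2k$ coordinates and one among the last two. It also contains $(1,\dots,1,0,0)$. These points affinely span the hyperplane $a\cdot z=2k$. They also show the following property.

   (∗) For any $i\ne j$, the set $Z$ contains a point with $z_i=z_j$ and a point with $z_i\ne z_j$.

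   Call a point of $S_1$ *tight* if $f=0$ there. The tight points include $\{0\}\times Z$ and a point with $t=1$ and $a\cdot z=2k-1$. So $f\ge0$ defines a facet of the full-dimensional polyhedron $\operatorname{conv}(S_1)$.

2. If $g$ is identically zero, replace it by the constant $1$. By Part 1, there is then a tight point $y$ with $g(y)>0$. Let $p$ be the disjunction. Replacing $p$ by $-1-p$ if necessary, assume that $p(y)\ge0$. Farkas' lemma gives
$$f=\lambda g+\alpha p+e,$$
where $\lambda,\alpha\ge0$ and the affine function $e$ is nonnegative on $Q_0$. Evaluating at $y$ gives $\lambda=0$. Since $f$ is negative somewhere on $Q_0$, we have $\alpha>0$, and $p$ is not constant. It follows that $p\le0$ at all tight points.

   If some tight point has $p\le-1$, then Farkas' lemma likewise gives $f=\lambda'g+\alpha'(-1-p)+e'$. Here $\alpha'>0$, since otherwise evaluation at $y$ would give $f=e'\ge0$ on $Q_0$. Hence $p\ge-1$ at all tight points. In either case, $p$ takes only the values $0$ and $-1$ on $Z$.

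   If $p$ is constant on $Z$, its linear part is a nonzero multiple of $a$. The multiple is an integer because $a$ has an entry equal to $1$, and the claim follows.

   Otherwise, set $t=0$. On $Z$, the function $e=-\alpha p$ takes both values $0$ and $\alpha$. The set $Z$ is closed under $z\mapsto\mathbf 1-z$, and $e(z)+e(\mathbf 1-z)$ is constant. So $e$ vanishes at exactly one point of each complementary pair in $Z$. Since $e\ge0$ on the cube, every variable on which $e$ depends is fixed on its zero set. By (∗), $e$ depends on at most one variable. Thus $\alpha p_j=a_j$ for all but at most one index $j$, where $p_j$ is the coefficient of $z_j$ in $p$. One coefficient of $p$ is therefore $k$ times another nonzero coefficient, as required.

3. The subtraction in the cover scheme is a split cut for $Q_0$ and the current base. When $\sum_{j\in C^*}z_j\le|C|-1$, the new inequality follows from the base. When $\sum_{j\in C^*}z_j\ge|C|$, it follows from the bounds. Indeed, the new coefficients are nonnegative by minimality of $C$, and the $|C|$ smallest ones in $C^*$ sum to the new right-hand side. Each truncation is a split cut on a single variable.

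   Even after complementing variables, all these disjunctions have variable coefficients in $\{0,\pm1\}$. By Part 2, none of these steps can be the first to produce a positive multiple of $f$. By Part 1, a nonnegative combination of other valid inequalities cannot be the first either. ∎

*Proof of Proposition 2.* Call a valid inequality *active* if its coefficient of $t$ is positive. For an active $g$, let $Z(g)=\{z\in[0,1]^n:g(0,z)=0\}$. This is a possibly empty face of the cube, because $g(0,\cdot)$ is nonnegative at every binary point. For the row $t+\delta_u\ge0$ it is $\{u\}$, and for $t\ge0$ it is the whole cube.

We maintain a nonempty face $F$, obtained by fixing at most $n-2$ variables, that misses $Z(g)$ for every active $g$ in the pool. Initially $F$ is the whole cube. Adding a cut that is not active requires no change.

Let $h$ be a new active cut. On each nonempty side of its disjunction, Farkas' lemma writes $h$ as a nonnegative combination of rows of $P$, pool cuts, the inequality defining that side, and a constant. Some active row or pool cut $g$ has a positive multiplier. Every binary point of $Z(h)$ on that side lies in $Z(g)$. Thus the binary points of $Z(h)$ are covered by at most two sets $Z(g)$. Each of these sets either misses $F$ or is a single vertex.

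By fixing at most two more variables, we obtain a nonempty face $F'\subseteq F$ that misses both sets. The face $F'\cap Z(h)$ has no binary point, so it is empty. In particular, $h$ is not a positive multiple of $t$.

Two disjoint nonempty faces of the cube fix some variable to opposite values. For each retained active cut $g$, one fixed variable of $F'$ therefore suffices to avoid $Z(g)$. Freeing all other variables restores the invariant. ∎

The device of keeping one fixed variable for each stored inequality comes from space lower bounds for resolution [1].

## References

[1] M. Alekhnovich, E. Ben-Sasson, A. A. Razborov and A. Wigderson. Space complexity in propositional calculus. *SIAM Journal on Computing* 31, 2002.

[2] P. Beame, N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi and R. Robere. Stabbing planes. *Innovations in Theoretical Computer Science*, 2018.

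[3] M. L. Bonet, J. L. Esteban, N. Galesi and J. Johannsen. On the relative complexity of resolution refinements and cutting planes proof systems. *SIAM Journal on Computing* 30, 2000.

[4] V. Chvátal. Edmonds polytopes and a hierarchy of combinatorial problems. *Discrete Mathematics* 4, 1973.

[5] W. Cook, C. R. Coullard and G. Turán. On the complexity of cutting-plane proofs. *Discrete Applied Mathematics* 18, 1987.

[6] D. Dadush and S. Tiwari. On the complexity of branching proofs. *Computational Complexity Conference*, 2020.

[7] P. Damcı-Kurt, S. S. Dey and S. Küçükyavuz. On the transportation problem with market choice. *Discrete Applied Mathematics* 181, 2015.

[8] F. Eisenbrand and A. S. Schulz. Bounds on the Chvátal rank of polytopes in the 0/1-cube. *Combinatorica* 23, 2003.

[9] N. Fleming, M. Göös, R. Impagliazzo, T. Pitassi, R. Robere, L.-Y. Tan and A. Wigderson. On the power and limitations of branch and cut. *Computational Complexity Conference*, 2021.

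[10] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7, 1987.

[11] N. Galesi, P. Pudlák and N. Thapen. The space complexity of cutting planes refutations. *Computational Complexity Conference*, 2015.

[12] S. Gocht, J. Nordström and A. Yehudayoff. On division versus saturation in pseudo-Boolean solving. *International Joint Conference on Artificial Intelligence*, 2019.

[13] R. Kannan and L. Lovász. Covering minima and lattice-point-free convex bodies. *Annals of Mathematics* 128, 1988.

[14] G. L. Nemhauser and L. A. Wolsey. A recursive procedure to generate all cuts for 0-1 mixed integer programs. *Mathematical Programming* 46, 1990.

[15] A. Schrijver. On cutting planes. *Annals of Discrete Mathematics* 9, 1980.
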